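# The Price of Decentralization in Multi-Agent Reinforcement Learning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative reinforcement learning for $n$ agents on a network, where each agent's reward and transition depend on an average of signals from its neighbors. We ask how much is lost, relative to the best fully informed central controller, when each agent acts on its own state alone. Earlier answers require exchangeable agents, a graph limit, or convexity. We need none of these. For fixed horizon, Lipschitz constant and signal dimension, we determine the worst-case loss on every weighted network up to constant factors. On an undirected graph with harmonic mean degree $D$, the loss is $O(1/\sqrt D)$ uniformly in $n$, and this is tight on every regular graph. There are graphs on which observing any fixed number of hops does not improve the rate. For the discounted infinite horizon, we find the exact rate on every regular graph, and it has a phase transition. Finally, we learn a decentralized policy within $\epsilon\gtrsim 1/\sqrt D$ of the centralized optimum. The number of samples per agent is independent of $n$ and of the degrees, and the running time is polynomial on dense graphs for fixed $\epsilon$.

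## 1 Introduction

Epidemic control, interference management and load balancing all involve many agents, each affected by the aggregate behavior of its neighbors. The agents differ from one another, the network is irregular, and the dynamics are rarely known. Reinforcement learning (RL) is a natural tool for such systems, but the joint state and action spaces grow exponentially with the number of agents. In general, an optimal policy cannot even be stored.

Networked multi-agent RL addresses this by truncating value functions to $\kappa$-hop neighborhoods (Qu et al., 2020; Lin et al., 2021; Zhang et al., 2023). The cost is exponential in the size of a neighborhood, so these methods are suited to graphs of small degree.

Mean-field RL treats the opposite regime. When all agents are alike and interact through one population average, the problem reduces to controlling a distribution (Gast et al., 2012; Gu et al., 2021). Graphon methods extend this to networks with a suitable limit (Hu et al., 2023). A general network has no such reduction. It has $n$ different neighborhood averages, and $n$ may be arbitrarily larger than the degree. Moreover, a central controller can correlate all actions, so these averages need not concentrate. This leaves a basic question open: *on which networks can agents that see only their own state compete with the optimal centralized policy, and can such behavior be learned efficiently?*

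**Contributions.** We settle this question for Lipschitz interactions through neighborhood averages.

- **A characterization on every network.** Theorem 3.1 shows that the worst-case loss from decentralization has the order of an explicit index $\omega_H(W)$ of the weight matrix. The agents and edges may all be different, and the objective may be nonconvex. On undirected graphs, the loss vanishes if and only if the harmonic mean degree $D$ diverges.
- **A learning algorithm.** `FROZEN-FIELD` returns a decentralized policy that is $\epsilon$-optimal among all centralized policies, for any $\epsilon\gtrsim1/\sqrt D$. Its sample size per agent does not depend on the network. Its running time is $e^{O(n/(D\epsilon^2))}$ times a polynomial (Corollary 3.4).
- **Sharp limits.** We find the exact discounted rate on every regular graph (Theorem 3.5). We also show that $\kappa$-hop observations cannot improve the worst-case rate, and that the dependence on the signal dimension is optimal (Theorem 3.6).

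## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\Pi$ for the projection onto $\mathbb B$. For a distribution $\nu$ and a function $f$ on a finite set, let $\nu f=\sum_s\nu(s)f(s)$ and $\operatorname{osc}f=\max f-\min f$. Then $|\nu f-\nu'f|\le \mathrm{TV}(\nu,\nu')\operatorname{osc}f$. Let $\alpha$ be the row vector $(1/n,\dots,1/n)$. Time ranges over $0,\dots,H-1$.

### 2.1 Problem Formulation

**Problem Statement.** A *network* is a row-stochastic $n\times n$ matrix $W$ with zero diagonal. An undirected graph without isolated vertices, with degrees $D_i$, gives the network $W_{ij}=\mathbf 1\{i\sim j\}/D_i$. Its harmonic mean degree is $D=(\frac1n\sum_i1/D_i)^{-1}$.

Agent $i$ has at most $S$ states and $A$ actions, both finite. The initial states $s_{i,0}\sim\mu_i$ are independent. At time $t$, agent $j$ emits a signal $\phi_{j,t}(s_{j,t},a_{j,t})$, and agent $i$ experiences the *field*

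$$Z_{i,t}=\sum_jW_{ij}M_{ij}\,\phi_{j,t}(s_{j,t},a_{j,t}),$$

where $M_{ij}\in\mathbb R^{d\times d}$ is attached to the edge. Given the past, the next states are drawn independently:

$$s_{i,t+1}\sim P_{i,t}(\cdot\mid s_{i,t},a_{i,t},Z_{i,t}).$$

For $\gamma\in(0,1]$, the return and the value of a policy $\pi$ are

$$G=\sum_{t}\gamma^t\sum_i\alpha_i\,r_{i,t}(s_{i,t},a_{i,t},Z_{i,t}),\qquad J(\pi)=\mathbb E^\pi G.$$

**Assumption 2.1 (Boundedness).** Signals lie in $\mathbb B$, rewards lie in $[0,1]$, and $\|M_{ij}\|_{\rm op}\le1$.

**Assumption 2.2 (Lipschitz interaction).** For some $L>0$ and all $i,t,s,a$, the maps $z\mapsto r_{i,t}(s,a,z)$ and $z\mapsto P_{i,t}(\cdot\mid s,a,z)$ are $L$-Lipschitz on $\mathbb B$, the latter in total variation. We put $\beta=1+2L$.

**Definition 2.3 (Price of decentralization).** A *centralized* policy chooses the joint action from the whole joint history. Under a *decentralized* policy, each agent independently draws $a_{i,t}\sim\pi_{i,t}(\cdot\mid s_{i,t})$. Let $V^{\rm cen}$ and $V^{\rm dec}$ be the two optimal values. For given $H,\gamma,L,d$, let $\mathrm{Gap}(W)$ be the supremum of $V^{\rm cen}-V^{\rm dec}$ over all instances on $W$.

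**Definition 2.4 (Network index).** For a nonnegative row vector $x$, let

$$\mathrm{Row}(x)=\sum_i\Big(\sum_jx_i^2W_{ij}^2\Big)^{1/2},\qquad \mathrm{Col}(x)=\sum_j\Big(\sum_ix_i^2W_{ij}^2\Big)^{1/2}.$$

Put $\omega(x)=\mathrm{Row}(x)+\mathrm{Col}(x)$ and $\omega_H(W)=\max_{0\le\ell<H}\omega(\alpha W^\ell)$.

**Remark 2.5.** The vector $\alpha W^\ell$ weighs each agent by its effect on the reward $\ell$ steps later. The row term measures the gain from observing the agents by which one is influenced. The column term measures the gain from observing the agents that one influences.

### 2.2 Related Work

*Networked multi-agent RL.* Qu et al. (2020) and Lin et al. (2021) use exponential decay to find approximate stationary points within localized policy classes. Zhang et al. (2023) compare $\kappa$-hop policies with the centralized optimum under entropy regularization and weak interactions. Our finite-horizon results concern the unregularized optimum, hold for every $L$, and improve as the degree grows.

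*Mean-field RL.* Mondal et al. (2022a) prove that local policies are $O(1/\sqrt n)$-optimal for homogeneous agents. Mondal et al. (2022b) allow non-uniform interactions between identical agents when rewards are affine in the mean field. Hu et al. (2023) assume a graphon limit. For exchangeable agents, Motte and Pham (2023) obtain convergence exponents that depend on the discount factor, and Yardim et al. (2024) show that mean-field errors in games can grow exponentially with the horizon. Theorem 3.5 determines this effect exactly for teams on any regular graph.

*Distributed control.* The closest work is Jackson and Lacker (2025), who bound the same gap for heterogeneous controlled diffusions. Their agents are coupled through a smooth convex cost, which gives the rate $1/D$ on regular graphs. We work in discrete time and allow nonconvex rewards and coupled dynamics, where the rate is necessarily $1/\sqrt D$. To our knowledge, no bound that vanishes with the degree was known in this generality.

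*Other related works.* For one-shot optimization, Bei and Wu (2026) bound the gain from hindsight under random restrictions, and Bender and Krauthgamer (2026) obtain the optimal sample size for Max-Cut. Eldan (2018) controls static mean-field errors by a Gaussian width. We use Lagrangian decomposition (Whittle, 1988), martingale penalties built from value functions (Brown et al., 2010), and propagation-of-chaos coupling (Sznitman, 1991). Enumerating over a sample is due to Arora et al. (1999). Bounding the error of an agent subsample by a Lipschitz estimate and concentration appears in Anand and Qu (2024). The lower bound for $\kappa$-hop policies uses the overlap-gap method of Gamarnik and Sudan (2017).

### 2.3 Technical Background

**Sensitivity weights.** Define row vectors by

$$b_H=0,\qquad c_t=\gamma^t\alpha+b_{t+1},\qquad b_t=c_t(I+2LW),\tag{1}$$

with entries $b_{i,t}$ and $c_{i,t}$. Then $c_t=\sum_{h=t}^{H-1}\gamma^h\alpha(I+2LW)^{h-t}$. Set

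$$K=\sum_t(t+1)^2\|c_t\|_1=\sum_t(t+1)^2\sum_{h=t}^{H-1}\gamma^h\beta^{h-t},$$

which depends only on $H,\gamma,L$. Each $c_t$ is a nonnegative combination of the probability vectors $\alpha W^\ell$ with $\ell<H$. Since $\omega$ is subadditive and homogeneous,

$$\sum_t(t+1)^2\omega(c_t)\le K\,\omega_H(W).\tag{2}$$

**Frozen systems.** Fix an array $z=(z_{i,t})\in\mathbb B^{nH}$. The *frozen system* uses $z_{i,t}$ in place of $Z_{i,t}$ in every reward and transition. It therefore consists of $n$ independent single-agent Markov decision processes (MDPs). For a decentralized policy $\pi$, let $J^z(\pi)$ be its value in this system. The mean field that it emits is

$$\bar z_{i,t}(\pi,z)=\sum_jW_{ij}M_{ij}\,\mathbb E^{\pi,z}\phi_{j,t}(s_{j,t},a_{j,t}).$$

Both $J^z$ and $\bar z$ are linear in the agents' state-action occupancy measures. These measures form a polytope, every point of which is realized by a decentralized policy (Puterman, 1994).

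## 3 Method and Theoretical Results

### 3.1 Proposed Method: `FROZEN-FIELD`

The method guesses the fields and then seeks a policy that earns a high reward while reproducing the guess. Define

$$F(\pi,z)=J^z(\pi)-L\sum_{i,t}c_{i,t}\,\|\bar z_{i,t}(\pi,z)-z_{i,t}\|,\qquad \Psi(z)=\max_\pi F(\pi,z),$$

where the maximum is over decentralized policies. In terms of occupancy measures, computing $\Psi(z)$ is a second-order cone program of polynomial size. To limit the number of guesses, we guess the signals of only $k$ randomly chosen agents.

The kernels $P_{i,t}$ are unknown, and the rest of the model is known. A *local simulator* returns a draw from $P_{i,t}(\cdot\mid s,a,z)$ for any chosen $(i,t,s,a,z)$.

> **Algorithm 1. `FROZEN-FIELD`: Learning**
>
> **Require:** $k\in[n]$, $m\in\mathbb N$, $\rho\in(0,1]$.
>
> 1. Take a $\rho$-net of $\mathbb B$ with at most $(3/\rho)^d$ points. Draw $m$ transitions for each $(i,t,s,a)$ and each net point. Let $\hat P_{i,t}(\cdot\mid s,a,z)$ be the empirical law at the net point nearest to $z$.
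> 2. Draw a uniformly random $k$-subset $\Delta\subseteq[n]$.
> 3. For each array $v=(v_{j,t})_{j\in\Delta,\,t<H}$ with entries in $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$, set
> $$z^v_{i,t}=\Pi\Big(\frac nk\sum_{j\in\Delta}W_{ij}M_{ij}v_{j,t}\Big).$$
> Maximize $\hat F(\pi,z^v)$ over $\pi$, where $\hat F$ is $F$ computed with $\hat P$.
> 4. Return the policy $\hat\pi$ with the largest objective.

> **Algorithm 2. `FROZEN-FIELD`: Execution**
>
> At time $t$, each agent $i$ plays $a_{i,t}\sim\hat\pi_{i,t}(\cdot\mid s_{i,t})$. No communication is needed.

### 3.2 Theoretical Guarantee

Our main result determines the price of decentralization. The upper bound does not depend on $S$ or $A$, and it involves $n$ only through the network index.

**Theorem 3.1.** *For every network $W$ and every finite $H$,*

$$\tfrac16\,\gamma^{H-1}\min\{1,2L\}^H\,\omega_H(W)\ \le\ \mathrm{Gap}(W)\ \le\ 7LK\sqrt d\;\omega_H(W).$$

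**Corollary 3.2.** *For an undirected graph, $1/D\le\omega_H(W)\le2/\sqrt D$, with equality on the right for regular graphs. Hence, for fixed $H,\gamma,L,d$, the price of decentralization tends to zero along a sequence of graphs if and only if $D\to\infty$.*

To state the learning guarantee, define the estimation error

$$\epsilon_{m,\rho}=L\rho+\sqrt{\frac{S\ln2+\ln(SA)+d\ln(3/\rho)}{2m}}.$$

**Theorem 3.3.** *Algorithm 1 makes at most $HSA(3/\rho)^dm$ simulator calls per agent and solves $(2d)^{Hk}$ convex programs. Its output satisfies*

$$V^{\rm cen}-\mathbb EJ(\hat\pi)\le9LK\,\omega_H(W)\sqrt{dn/k}+2K\epsilon_{m,\rho}.$$

**Corollary 3.4.** *Fix $H,\gamma,L,d$, and consider an undirected graph. If $36LK\sqrt{d/D}\le\epsilon\le1$, then Algorithm 1 achieves $V^{\rm cen}-\mathbb EJ(\hat\pi)\le\epsilon$ with*

$$O\big(SA\,(S+\ln(A/\epsilon))\,\epsilon^{-d-2}\big)$$

*simulator calls per agent, in time $e^{O(n/(D\epsilon^2))}\,\mathrm{poly}(n,S,A,1/\epsilon)$.*

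Over an infinite horizon, the rate depends on whether discounting outweighs the growth of perturbations.

**Theorem 3.5.** *Let $H=\infty$ and $\gamma<1$. On every $D$-regular graph with $D\ge2$,*

$$\mathrm{Gap}(W)=\begin{cases}\Theta(D^{-1/2})&\text{if }\gamma\beta<1,\\ \Theta(D^{-1/2}\ln D)&\text{if }\gamma\beta=1,\\ \Theta\big(D^{-\ln(1/\gamma)/(2\ln\beta)}\big)&\text{if }\gamma\beta>1,\end{cases}$$

*with constants depending only on $\gamma,L,d$. The upper bounds hold on every undirected graph with harmonic mean degree $D\ge2$.*

**Theorem 3.6.** *Let $H=L=1$.*

*(a) There are absolute constants $c,C>0$ with the following property. For every integer $D\ge C$ and infinitely many $n$, there is an instance with $d=1$, on an undirected graph with degrees in $[D,CD]$, such that*

$$J(\pi)\le V^{\rm cen}-c/\sqrt D$$

*for every policy in which each agent observes a fixed set of at most $c\sqrt{n/D^3}$ states. Shared randomness is allowed.*

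*(b) On the complete graph, if $d$ divides $n$, then $\mathrm{Gap}(W)\ge\frac16\sqrt{d/n}$.*

**Discussion 3.7.** Part (a) covers $\kappa$-hop policies for every fixed $\kappa$. In the worst case, they have the same rate as policies that observe no neighbors. Part (b) shows that the factor $\sqrt d$ is needed. Taking $d=n$ also shows that a large degree is not enough without some restriction on how neighbors are aggregated.

**Discussion 3.8.** The exponent $n/D$ in the running time is optimal under the randomized Gap Exponential Time Hypothesis, by the blow-up argument of Fotakis et al. (2016). Replace each vertex of a cubic $N$-vertex graph by $D/3$ copies, and each edge by a complete bipartite graph. Take $H=1$, $\phi=a\in\{\pm1\}$ and $r=(1-az)/2$. Then $V^{\rm cen}$ is the maximum cut fraction of the cubic graph, and $n/D=N/3$.

## 4 Proof Outline

We do not show that the fields concentrate under a centralized policy, because they need not. Instead, we freeze the fields of one realized trajectory. We show that, on average, some decentralized policy nearly reproduces both those fields and the realized return. The argument uses the set of *achievable* fields

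$$\mathcal Z=\Big\{z(y):y\in\mathbb B^{nH}\Big\},\qquad z_{i,t}(y)=\sum_jW_{ij}M_{ij}y_{j,t},$$

and the value $\Psi^*=\max_{z\in\mathcal Z}\Psi(z)$.

**Step 1: From the frozen system to the true system.** A coupling shows that the penalty in $F$ pays for all feedback between the agents.

**Lemma 4.1.** *For every decentralized $\pi$ and every $z\in\mathbb B^{nH}$,*

$$J(\pi)\ge F(\pi,z)-L\sum_t\mathrm{Row}(c_t).$$

**Step 2: Bounding the centralized optimum.** By duality, the excess of the return over $\Psi(Z)$ is controlled by fluctuations of single-agent value functions. These functions are indexed by fields and prices that depend on the future, so the bound must be uniform in both. There are $2nHd$ such parameters, so counting dimensions gives nothing. However, each value function depends on the parameters only through averages over its neighbors. A contraction inequality then yields exactly the two terms of $\omega$.

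**Theorem 4.2.** $\displaystyle V^{\rm cen}\le\Psi^*+6L\sqrt d\sum_t(t+1)^2\omega(c_t).$

**Step 3: Subsampling the fields.** The function $\Psi$ is Lipschitz, and every achievable field can be approximated from $k$ agents.

**Lemma 4.3.** $\displaystyle \mathbb E_\Delta\max_v\Psi(z^v)\ge\Psi^*-2L\sqrt{dn/k}\,\sum_t\mathrm{Row}(c_t).$

Lemma 4.1 gives $V^{\rm dec}\ge\Psi^*-L\sum_t\mathrm{Row}(c_t)$. Together with Theorem 4.2 and (2), this proves the upper bound in Theorem 3.1. Adding Step 3 leads to Theorem 3.3. The lower bounds come from explicit instances.

## 5 Examples

**Example 5.1 (Epidemic control).** Let $s_i$ be a health status, $a_i$ a level of protection, and $\phi_i\in[0,1]$ the resulting infectiousness. Each person has their own costs and their own Lipschitz response to exposure. Here $d=1$. On any contact graph and over a fixed horizon, personal rules come within $O(1/\sqrt D)$ of a planner who observes everyone. This includes graphs of large constant degree with $n\to\infty$.

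**Example 5.2 (Coordination graphs).** Suppose agent $i$ receives $\sum_jW_{ij}R_{ij}(s_i,a_i,s_j,a_j)$, where each $R_{ij}$ is an arbitrary table with entries in $[0,1]$. Take $d=SA$, one-hot signals, and $M_{ij}=R_{ij}/d$. The reward is $d$ times the $(s_i,a_i)$ coordinate of the field, clipped to $[0,1]$. It satisfies Assumption 2.2 with $L=d$.

## 6 Conclusion, Limitations, and Future Work

**Conclusion.** For interactions through neighborhood averages, the value of central information is determined by the index $\omega_H(W)$. Neither symmetry nor convexity is needed, and a policy attaining the bound can be learned with a sample size per agent that does not depend on the network.

**Limitations and Future Work.** The two constants in Theorem 3.1 do not match as functions of $H$, although Appendix E.2 shows that exponential growth of the upper constant is unavoidable when $\gamma\beta>1$. We assume independent noise across agents and access to a local simulator. The sample bound is exponential in $d$. Common noise, online exploration and parametric transition models are natural next steps.

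---

**Outline of the Appendices.**

- Appendix A states the known results that we use.
- Appendices B and C prove Lemma 4.1 and Theorem 4.2.
- Appendix D proves Lemma 4.3 and the remaining upper bounds.
- Appendix E proves the lower bounds.

## A Mathematical Background

Throughout, $\varepsilon$ denotes independent uniform signs, and bold $\boldsymbol\varepsilon$ denotes vectors of such signs. See Boucheron et al. (2013) for Facts A.1 and A.4.

**Fact A.1 (Symmetrization).** If the $s_j$ are independent with laws $\nu_j$, then

$$\mathbb E\sup_\theta\sum_j\big(f_j^\theta(s_j)-\nu_jf_j^\theta\big)\le2\,\mathbb E\sup_\theta\sum_j\varepsilon_jf_j^\theta(s_j).$$

**Fact A.2 (Maurer, 2016).** Let $\psi_j$ be real-valued and $\Phi_j$ be Euclidean-vector-valued functions of $\theta$. Suppose that $|\psi_j(\theta)-\psi_j(\theta')|\le\|\Phi_j(\theta)-\Phi_j(\theta')\|$ for all $j,\theta,\theta'$. Then

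$$\mathbb E\sup_\theta\sum_j\varepsilon_j\psi_j(\theta)\le\sqrt2\;\mathbb E\sup_\theta\sum_j\langle\boldsymbol\varepsilon_j,\Phi_j(\theta)\rangle.$$

**Fact A.3 (Szarek, 1976).** For real $x_j$, $\ \mathbb E|\sum_j\varepsilon_jx_j|\ge(\frac12\sum_jx_j^2)^{1/2}$.

**Fact A.4.** (i) If a function of independent variables changes by at most $\iota_j$ when variable $j$ changes, its variance is at most $\frac14\sum_j\iota_j^2$. (ii) Consider $N$ centered averages, each of $m$ independent $[0,1]$-valued variables. Their expected maximum is at most $\sqrt{\ln N/(2m)}$.

**Fact A.5 (Expanders; see Sipser and Spielman, 1996).** There are constants $\ell\ge2$ and $\delta>0$ such that, for infinitely many $N$, a simple bipartite graph with the following properties exists. It has $N$ *variables* of degree $\ell$ and $N/2$ *checks* of degree $2\ell$. Every set $U$ of at most $\delta N$ variables has at least $\frac34\ell|U|$ neighbors. Consequently, at least $\frac12\ell|U|\ge|U|$ checks have exactly one neighbor in $U$.

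## B Proof of the Coupling Bound

*Proof of Lemma 4.1.* Run the true system $(s,a)$ and the frozen system $(\tilde s,\tilde a)$ under $\pi$ from the same initial states. Given the joint past, couple each agent's two copies as follows, independently across agents. They take the same action whenever their states agree, and their next states are maximally coupled. The frozen agents then remain independent of one another.

Define column vectors with entries

$$p_{i,t}=\Pr(s_{i,t}\ne\tilde s_{i,t}),\qquad e_{i,t}=\mathbb E\|Z_{i,t}-z_{i,t}\|,\qquad \xi_{i,t}=\Big(\sum_jW_{ij}^2\Big)^{1/2}+\|\bar z_{i,t}-z_{i,t}\|.$$

Let $\tilde Z_{i,t}$ be the field emitted by the frozen agents. Signals lie in $\mathbb B$, so $\mathbb E\|Z_{i,t}-\tilde Z_{i,t}\|\le2(Wp_t)_i$. By independence, $\mathbb E\|\tilde Z_{i,t}-\bar z_{i,t}\|^2\le\sum_jW_{ij}^2$. Hence, coordinatewise,

$$e_t\le2Wp_t+\xi_t.$$

By Assumptions 2.1 and 2.2, we have $p_{t+1}\le p_t+Le_t$. The two expected rewards of agent $i$ at time $t$ also differ by at most $p_{i,t}+Le_{i,t}$. Using (1),

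$$\gamma^t\alpha(p_t+Le_t)+b_{t+1}p_{t+1}\le c_t(p_t+Le_t)\le b_tp_t+Lc_t\xi_t.$$

Sum over $t$, using $p_0=0$ and $b_H=0$. This gives $|J(\pi)-J^z(\pi)|\le L\sum_tc_t\xi_t$, which implies the lemma. ∎

## C Bounding the Centralized Optimum

Let $\Lambda$ be the set of *prices* $\lambda=(\lambda_{i,t})$ with $\lambda_{i,t}\in\mathbb R^d$ and $\|\lambda_{i,t}\|\le Lc_{i,t}$. Write $\langle\lambda,z\rangle=\sum_{i,t}\langle\lambda_{i,t},z_{i,t}\rangle$, and define

$$g_{j,t}(\lambda)=\sum_iW_{ij}M_{ij}^\top\lambda_{i,t},\qquad u^{z,\lambda}_{j,t}(s,a)=\gamma^t\alpha_jr_{j,t}(s,a,z_{j,t})+\langle g_{j,t}(\lambda),\phi_{j,t}(s,a)\rangle.$$

Consider the undiscounted single-agent MDP with rewards $u^{z,\lambda}_{j,t}$ and kernels $P_{j,t}(\cdot\mid s,a,z_{j,t})$. Let $U^{\pi,z,\lambda}_{j,t}$ be its value function under $\pi_j$, and let $U^{z,\lambda}_{j,t}$ be its optimal value function. Both vanish at $t=H$.

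**Lemma C.1 (Duality).** *For every decentralized $\pi$ and every $z\in\mathbb B^{nH}$,*

$$F(\pi,z)=\min_{\lambda\in\Lambda}\Big[\sum_j\mu_jU^{\pi,z,\lambda}_{j,0}-\langle\lambda,z\rangle\Big],\qquad \Psi(z)=\min_{\lambda\in\Lambda}\Big[\sum_j\mu_jU^{z,\lambda}_{j,0}-\langle\lambda,z\rangle\Big].$$

*Proof.* By the definition of $\Lambda$, $F(\pi,z)=\min_\lambda[J^z(\pi)+\langle\lambda,\bar z-z\rangle]$. Exchanging the sums over $i$ and $j$ gives

$$J^z(\pi)+\langle\lambda,\bar z\rangle=\sum_j\mu_jU^{\pi,z,\lambda}_{j,0},$$

which proves the first identity.

The expression being minimized is affine in $\lambda$ and affine in the occupancy measures. Both range over compact convex sets, so the minimax theorem lets us exchange $\max_\pi$ and $\min_\lambda$. For fixed $\lambda$, the maximum separates over the agents. ∎

**Lemma C.2 (Single-agent stability).** *Fix $j$, $z$ and $\lambda\in\Lambda$. Suppose that, at each time $\tau$, the rewards of the single-agent MDP change by at most $\delta_\tau$, and its kernels change by at most $\eta_\tau$ in total variation. Then the time-$t$ value of every Markov policy, and the optimal value, change by at most $\sum_{\tau\ge t}(\delta_\tau+b_{j,\tau+1}\eta_\tau)$. In particular,*

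$$\big|U^{z,\lambda}_{j,t}(s)-U^{z',\lambda'}_{j,t}(s)\big|\le\sum_{\tau\ge t}\Big(Lc_{j,\tau}\|z_{j,\tau}-z'_{j,\tau}\|+\|g_{j,\tau}(\lambda)-g_{j,\tau}(\lambda')\|\Big).\tag{3}$$

*Proof.* Since $\|g_{j,\tau}(\lambda)\|\le L(c_\tau W)_j$, equation (1) gives

$$\operatorname{osc}u^{z,\lambda}_{j,\tau}\le\gamma^\tau\alpha_j+2L(c_\tau W)_j=b_{j,\tau}-b_{j,\tau+1}.$$

Hence every unperturbed value function at time $\tau$ has oscillation at most $b_{j,\tau}$.

Fix a policy, and let $E_\tau$ be the sup-norm difference between its perturbed and unperturbed values at time $\tau$. The Bellman equation gives $E_\tau\le\delta_\tau+b_{j,\tau+1}\eta_\tau+E_{\tau+1}$. Summing proves the claim for that policy, and maximizing over policies preserves the bound.

For (3), take $\eta_\tau=L\|z_{j,\tau}-z'_{j,\tau}\|$ and $\delta_\tau=\gamma^\tau\alpha_j\eta_\tau+\|g_{j,\tau}(\lambda)-g_{j,\tau}(\lambda')\|$. ∎

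Lemma C.1, inequality (3) and the bound $\|\lambda_{i,t}\|\le Lc_{i,t}$ together give

$$|\Psi(z)-\Psi(z')|\le2L\sum_{i,t}c_{i,t}\|z_{i,t}-z'_{i,t}\|.\tag{4}$$

In particular, the maximum $\Psi^*$ is attained.

**Lemma C.3 (Uniform fluctuation bound).** *For any time $t$ and any states $s_1,\dots,s_n$,*

$$\mathbb E\sup_{z\in\mathcal Z,\,\lambda\in\Lambda}\sum_j\varepsilon_jU^{z,\lambda}_{j,t}(s_j)\le3L\sqrt d\sum_{\tau\ge t}(\tau+1)\,\omega(c_\tau).$$

*Proof.* Let $w_\tau=\sqrt{2(\tau+1)(\tau+2)}$. Then $\sum_{\tau\ge0}2/w_\tau^2=1$ and $w_\tau\le2(\tau+1)$. Define

$$\Phi_j(y,\lambda)=\big(w_\tau Lc_{j,\tau}z_{j,\tau}(y),\ w_\tau g_{j,\tau}(\lambda)\big)_{\tau\ge t}.$$

By Cauchy–Schwarz, the right side of (3) is at most $\|\Phi_j(y,\lambda)-\Phi_j(y',\lambda')\|$. Fact A.2 therefore bounds the expectation in the lemma by $\sqrt2\sum_{\tau\ge t}w_\tau(I_\tau+I'_\tau)$, where

$$I_\tau=\mathbb E\sup_y\sum_jLc_{j,\tau}\langle\boldsymbol\varepsilon_j,z_{j,\tau}(y)\rangle,\qquad I'_\tau=\mathbb E\sup_\lambda\sum_j\langle\boldsymbol\varepsilon_j,g_{j,\tau}(\lambda)\rangle.$$

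Each supremum is that of a linear function over a product of balls. Using independence and $\|M_{ij}\|_F^2\le d$,

$$I_\tau=L\sum_i\mathbb E\Big\|\sum_jc_{j,\tau}W_{ji}M_{ji}^\top\boldsymbol\varepsilon_j\Big\|\le L\sqrt d\;\mathrm{Col}(c_\tau),$$

$$I'_\tau=L\sum_ic_{i,\tau}\,\mathbb E\Big\|\sum_jW_{ij}M_{ij}\boldsymbol\varepsilon_j\Big\|\le L\sqrt d\;\mathrm{Row}(c_\tau).$$

The lemma follows because $2\sqrt2\le3$. ∎

*Proof of Theorem 4.2.* Run any centralized policy. Its realized fields $Z$ lie in $\mathcal Z$. Put

$$\nu_{j,0}=\mu_j,\qquad\nu_{j,t+1}=P_{j,t}(\cdot\mid s_{j,t},a_{j,t},Z_{j,t}).$$

On every trajectory and for every $\lambda\in\Lambda$,

$$G+\langle\lambda,Z\rangle=\sum_{j,t}u^{Z,\lambda}_{j,t}(s_{j,t},a_{j,t}).$$

In the MDP frozen at $z=Z$, the transition law from $(s_{j,t},a_{j,t})$ is exactly $\nu_{j,t+1}$. Bellman optimality thus gives, again on every trajectory,

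$$u^{Z,\lambda}_{j,t}(s_{j,t},a_{j,t})\le U^{Z,\lambda}_{j,t}(s_{j,t})-\nu_{j,t+1}U^{Z,\lambda}_{j,t+1}.$$

Combining the last two displays with Lemma C.1,

$$\begin{aligned}G-\Psi(Z)&=\max_{\lambda\in\Lambda}\Big[G+\langle\lambda,Z\rangle-\sum_j\mu_jU^{Z,\lambda}_{j,0}\Big]\\&\le\sum_t\ \sup_{z\in\mathcal Z,\,\lambda\in\Lambda}\ \sum_j\Big(U^{z,\lambda}_{j,t}(s_{j,t})-\nu_{j,t}U^{z,\lambda}_{j,t}\Big).\end{aligned}$$

The suprema range over a deterministic class, so the $t$-th term no longer depends on the future. Conditionally on all states and actions before time $t$, the states $s_{j,t}$ are independent with laws $\nu_{j,t}$. This holds whatever the policy is.

By Fact A.1 and Lemma C.3, the $t$-th term has expectation at most $6L\sqrt d\sum_{\tau\ge t}(\tau+1)\omega(c_\tau)$. Sum over $t$ and use $\Psi(Z)\le\Psi^*$. ∎

## D Subsampling and the Remaining Upper Bounds

*Proof of Lemma 4.3.* Choose $y$ with $\Psi(z(y))=\Psi^*$. Since $\|y_{j,t}\|_1\le\sqrt d$, we can draw random vectors $v_{j,t}\in\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$ with means $y_{j,t}$. Draw them independently of one another and of $\Delta$.

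Fix $i$ and $t$, and let $x_j=W_{ij}M_{ij}v_{j,t}$ and $\bar x_j=\mathbb Ex_j$. The sum $\frac nk\sum_{j\in\Delta}x_j$ has mean $z_{i,t}(y)$. For distinct $j$, the variables $\frac nk\mathbf 1\{j\in\Delta\}$ have covariance $-\chi$, where $\chi=\frac{n-k}{k(n-1)}\in[0,1]$. The mean squared error of the sum is therefore

$$\sum_j\Big(\frac nk\mathbb E\|x_j\|^2-\|\bar x_j\|^2\Big)-\chi\Big(\Big\|\sum_j\bar x_j\Big\|^2-\sum_j\|\bar x_j\|^2\Big)\le\frac{dn}k\sum_jW_{ij}^2.$$

Projection onto $\mathbb B$ does not increase the error. Now apply (4), and note that the maximum over $v$ is at least the average. ∎

*Proof of Theorem 3.3.* Let $\eta_{j,t}=\sup_{s,a,z}\mathrm{TV}\big(\hat P_{j,t}(\cdot\mid s,a,z),P_{j,t}(\cdot\mid s,a,z)\big)$. Apply Fact A.4(ii) over all sets of next states, state-action pairs and net points. With Assumption 2.2, this gives $\mathbb E\eta_{j,t}\le\epsilon_{m,\rho}$.

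The first identity of Lemma C.1 also holds with $\hat P$ in place of $P$. Lemma C.2 then gives, for all $\pi$ and $z$,

$$|\hat F(\pi,z)-F(\pi,z)|\le E:=\sum_{j,t}b_{j,t+1}\eta_{j,t}.$$

Since $b_{t+1}\le c_t$, we have $\mathbb EE\le K\epsilon_{m,\rho}$. By Lemma 4.1 and the choice of $\hat\pi$,

$$J(\hat\pi)\ge\max_v\Psi(z^v)-2E-L\sum_t\mathrm{Row}(c_t).$$

Take expectations, and apply Lemma 4.3, Theorem 4.2 and (2). The three network terms contribute $1+2+6=9$ to the constant. ∎

*Proof of Corollary 3.2.* Let $\mathcal E(x)=\sum_ix_i^2/D_i$. By Cauchy–Schwarz, both $\mathrm{Row}(x)$ and $\mathrm{Col}(x)$ are at most $\sqrt{n\mathcal E(x)}$. Also,

$$\mathcal E(xW)=\sum_j\frac1{D_j}\Big(\sum_{i\sim j}\frac{x_i}{D_i}\Big)^2\le\sum_j\sum_{i\sim j}\frac{x_i^2}{D_i^2}=\mathcal E(x).$$

Since $n\mathcal E(\alpha)=1/D$, we obtain $\omega_H(W)\le2/\sqrt D$.

Conversely, $\omega_H(W)\ge\mathrm{Row}(\alpha)=\frac1n\sum_iD_i^{-1/2}\ge1/D$. On a regular graph, $\mathrm{Row}(\alpha)=\mathrm{Col}(\alpha)=1/\sqrt D$. ∎

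*Proof of Corollary 3.4.* Take $k=\lceil(36LK)^2dn/(D\epsilon^2)\rceil$, which is at most $n$. The first term in Theorem 3.3 is then at most $\epsilon/2$. Suitable choices $\rho=\Theta(\epsilon)$ and $m=\Theta((S+\ln(A/\epsilon))/\epsilon^2)$ make the second term at most $\epsilon/4$. Solving each convex program to accuracy $\epsilon/4$ takes polynomial time and adds at most $\epsilon/4$. ∎

*Proof of the upper bound in Theorem 3.5.* Define

$$\Gamma(T)=D^{-1/2}\sum_{t=0}^T(\gamma\beta)^t.$$

For a nonnegative integer $T=\log_\beta\sqrt D+O(1)$, this quantity has the order stated in the theorem in each of the three cases.

Truncate the problem at horizon $T=\lceil\log_\beta\sqrt D\rceil$. The discarded reward is at most $\gamma^T/(1-\gamma)\le\Gamma(T)/(1-\gamma)$. For the truncated problem,

$$K\le\sum_{t\ge0}(t+1)^2\gamma^t\sum_{h<T}(\gamma\beta)^h\le\frac2{(1-\gamma)^3}\sum_{h<T}(\gamma\beta)^h.$$

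Theorem 3.1 and Corollary 3.2 now give $\mathrm{Gap}(W)=O(\Gamma(T))$. ∎

## E Lower Bounds

In every construction, the initial states are independent uniform signs. Edge matrices are the identity unless stated otherwise. Scalar signals are placed in the first coordinate of $\mathbb R^d$.

### E.1 The lower bound in Theorem 3.1

Fix $\ell<H$, and put $x=\alpha W^\ell$ and $\sigma=\min\{1,2L\}$. States and actions are signs. We build two instances, which differ only in the signal and in a *score* $X_{i,0}$ at time $0$.

- In the row instance, $\phi_{j,0}=s_{j,0}$ and $X_{i,0}=a_{i,0}Z_{i,0}$.
- In the column instance, $\phi_{j,0}=a_{j,0}$ and $X_{i,0}=s_{i,0}Z_{i,0}$.

For $t\ge1$, let $\phi_{j,t}=s_{j,t}$ and $X_{i,t}=Z_{i,t}$. The next state is $+1$ with probability $(1+\sigma X_{i,t})/2$. The only nonzero reward is $(1+\sigma X_{i,\ell})/2$, paid at time $\ell$.

Both assumptions hold, and $\mathbb EX_{t+1}=\sigma W\,\mathbb EX_t$. Hence every policy has value

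$$J=\tfrac12\gamma^\ell\Big(1+\sigma^{\ell+1}\sum_ix_i\,\mathbb EX_{i,0}\Big).$$

Since $W_{ii}=0$, a decentralized policy has $\mathbb EX_{i,0}=0$ in both instances.

In the row instance, a central controller plays $a_{i,0}=\operatorname{sign}(\sum_jW_{ij}s_{j,0})$. In the column instance, it plays $a_{j,0}=\operatorname{sign}(\sum_ix_iW_{ij}s_{i,0})$. By Fact A.3, the sum $\sum_ix_i\mathbb EX_{i,0}$ is then at least $\mathrm{Row}(x)/\sqrt2$ and $\mathrm{Col}(x)/\sqrt2$, respectively.

One of the two gaps is therefore at least $\gamma^\ell\sigma^{\ell+1}\omega(x)/(4\sqrt2)$. Choose $\ell$ to attain $\omega_H(W)$. ∎

### E.2 The lower bound in Theorem 3.5

States and actions are signs, and $\phi=s$ at all times. From time $1$ onward, state $+1$ means *failed* and state $-1$ means *working*. The dynamics and rewards are as follows.

- At time $0$, an agent fails with probability $\min\{1,L(-az)_+\}$ and receives no reward.
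- Later, a failed agent stays failed, and a working agent fails with probability $\min\{1,L(1+z)\}$.
- At each time $t\ge1$, a working agent earns $1$ and a failed agent earns $0$.

A central controller plays $a_{i,0}=\operatorname{sign}Z_{i,0}$, and no agent ever fails.

Fix a decentralized policy. For $t\ge1$, let $X_{i,t}$ indicate failure, and put $Y_t=WX_t$. Then

$$\Pr(X_{i,t+1}=1\mid\text{past})=X_{i,t}+(1-X_{i,t})\min\{1,2LY_{i,t}\}.\tag{5}$$

Define $f_t=\min_i\mathbb EX_{i,t}$ and $Q_t=\max_{i\ne j}\mathbb E[X_{i,t}X_{j,t}]+1/D$. The field $Z_{i,0}$ is symmetric, has variance $1/D$, and is independent of $a_{i,0}$. Fact A.3 and Cauchy–Schwarz give

$$f_1\ge\sigma_0/\sqrt D,\qquad Q_1\le(L^2+1)/D,\qquad\text{where }\sigma_0=\min\{1,L\}/3.$$

*Second moments.* The entries of $W$ are at most $1/D$. Hence $\mathbb E[X_{i,t}Y_{j,t}]\le Q_t$ and $\mathbb E[Y_{i,t}Y_{j,t}]\le Q_t$ for all $i,j$, including $i=j$. The probability in (5) is at most $X_{i,t}+2LY_{i,t}$, so conditional independence gives $Q_{t+1}\le\beta^2Q_t+1/D$. Therefore

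$$Q_t\le C_0\beta^{2(t-1)}/D,\qquad\text{where } C_0=L^2+1+(\beta^2-1)^{-1}.$$

*First moments.* Since $\min\{1,u\}\ge u-u^2$, the probability in (5) is at least

$$X_{i,t}+2LY_{i,t}-2LX_{i,t}Y_{i,t}-4L^2Y_{i,t}^2.$$

Hence $f_{t+1}\ge\beta f_t-2L\beta Q_t$. Divide by $\beta^t$ and sum, using $\beta-1=2L$, to obtain

$$f_{t+1}\ge\beta^t\Big(\frac{\sigma_0}{\sqrt D}-\frac{C_0\beta^t}D\Big).$$

Let $T\ge0$ be the largest integer with $\beta^T\le\sigma_0\sqrt D/(2C_0)$. The policy loses at least

$$\sum_{t=0}^T\gamma^{t+1}f_{t+1}\ge\tfrac12\gamma\sigma_0\,\Gamma(T),$$

and $T=\log_\beta\sqrt D+O(1)$, as required. If no such $T$ exists, then $D$ is bounded in terms of $L$, and Appendix E.1 with $\ell=0$ gives the claim. ∎

### E.3 Proof of Theorem 3.6(a)

*The instance.* Take the graph in Fact A.5. Replace every node by a cluster of $D$ agents and every edge by a complete bipartite graph. Make each variable cluster a clique. Then $n=3ND/2$, and the degrees are $(\ell+1)D-1$ and $2\ell D$.

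Actions lie in $\{0,1\}$, and $\phi=a$. For a variable cluster $v$, let $\bar a_v$ and $\bar s_v$ be its average action and average state. Put $\sigma=(\ell+2)^{-2}$.

- For an agent $i$ in variable cluster $v$, set $M_{ij}=1$ inside the cluster and $M_{ij}=0$ otherwise. Then $\bar a_v=(D_iZ_i+a_i)/D$, and we clip this expression to $[0,1]$ for other values of the field. The reward is
$$\tfrac12+\sigma\big[s_i\bar a_v-(\ell+1)\min\{\bar a_v,1-\bar a_v\}\big].$$
- For an agent $i$ in check cluster $h$, we have $2\ell Z_i=\sum_{v\sim h}\bar a_v$. The reward is $\frac12-\sigma\operatorname{dist}(2\ell Z_i,2\mathbb Z)$.

These rewards lie in $[0,1]$ and are $1$-Lipschitz in the field.

Round each $\bar a_v$ to a nearest point $x_v\in\{0,1\}$. Let $\mathrm{Odd}(x)$ count the checks that have odd parity under $x$. Rounding coordinate $v$ changes $\bar s_v\bar a_v$ and its $\ell$ check terms by at most $(\ell+1)|\bar a_v-x_v|$ in total. Therefore

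$$G\le\frac12+\frac{2\sigma}{3N}\big[\langle\bar s,x\rangle-\mathrm{Odd}(x)\big],\tag{6}$$

with equality when $\bar a=x$.

*A centralized policy.* The words with $\mathrm{Odd}(x)=0$ form a binary linear code of dimension at least $N/2$. Hence some set $I$ of $N/2$ coordinates can be chosen freely. Set $x_v=\mathbf 1\{\bar s_v>0\}$ for $v\in I$, extend this to a codeword by a fixed rule, and play $\bar a=x$. For $v\notin I$, the bit $x_v$ is independent of $\bar s_v$. By Fact A.3, the bracket in (6) has expectation at least

$$\frac N2\cdot\frac1{2\sqrt{2D}}\ge\frac N{6\sqrt D}.$$

*Policies with limited observations.* Suppose each agent observes at most $q\ge1$ states. By fixing its randomness, we may assume that the policy is deterministic. Each $x_v$ then reads a fixed set of at most $Dq$ states. Let $\iota_j$ be the fraction of the bits $x_v$ that read state $j$, so that $\sum_j\iota_j\le Dq$.

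Put $\eta=\min\{\delta/4,1/400\}$. Call $j$ *heavy* if $\iota_j>\eta^2/(Dq)$, and *light* otherwise. There are at most $(Dq/\eta)^2$ heavy states, so their terms in $\langle\bar s,x\rangle$ total at most $Dq^2/\eta^2$. The light states satisfy $\sum_{j\text{ light}}\iota_j^2\le\eta^2$.

Condition on the heavy states. Let $\bar s_v^\circ$ be the light part of $\bar s_v$. It has mean zero and variance at most $1/D$.

Resample the light states one at a time, obtaining $s=s^{(0)},s^{(1)},\dots,s^{(R)}$. Let $Y_r$ be the fraction of coordinates in which $x(s)$ and $x(s^{(r)})$ differ. Then $Y_0=0$ and $|\mathbb EY_{r+1}-\mathbb EY_r|\le\eta$. Changing a light state $j$, or its resampled copy, changes $Y_r$ by at most $\iota_j$. Fact A.4(i) thus gives $\operatorname{Var}Y_r\le\eta^2/2$.

*Case 1: $\mathbb EY_R<2\eta$.* The words $x(s)$ and $x(s^{(R)})$ are independent and identically distributed. Hence $\sum_v\operatorname{Var}x_v=\frac N2\mathbb EY_R\le\eta N$. By Cauchy–Schwarz,

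$$\mathbb E\langle\bar s^\circ,x\rangle\le N\sqrt{\eta/D}\le\frac N{20\sqrt D}.$$

*Case 2: $\mathbb EY_R\ge2\eta$.* Some $r$ has $\mathbb EY_r\in[2\eta,3\eta]$. By Chebyshev's inequality, $Y_r\in[\eta,4\eta]$ with probability at least $1/2$. On that event, Fact A.5 gives at least $\eta N$ checks whose parities differ between $x(s)$ and $x(s^{(r)})$. Each of these checks is odd under one of the two words.

The two words have the same law, so $\mathbb E\,\mathrm{Odd}(x)\ge\eta N/4$. For $D\ge16/\eta^2$, this is at least $N/\sqrt D\ge\mathbb E\langle\bar s^\circ,x\rangle$.

In both cases, the bracket in (6) has conditional expectation at most

$$\frac N{20\sqrt D}+\frac{Dq^2}{\eta^2}\le\frac N{10\sqrt D},$$

provided that $q^2\le\eta^2n/(30D^3)$. The gap is therefore at least $\frac{2\sigma}3\big(\frac16-\frac1{10}\big)/\sqrt D$. ∎

### E.4 Proof of Theorem 3.6(b)

A maximal $\frac12$-separated subset of $\mathbb B$ is a $\frac12$-cover, so it has at least $2^d$ points by a volume comparison. Index $2^d$ of them as $y_u$ for $u\in\{\pm1\}^d$. For each $h\in[d]$, the map $y_u\mapsto u_h/4$ is $1$-Lipschitz. It therefore extends to a $1$-Lipschitz function $f_h:\mathbb B\to[-\frac14,\frac14]$.

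Split the agents into $d$ equal groups. Actions are vectors $u\in\{\pm1\}^d$, and action $u$ emits the signal $y_u$. Agent $i$ in group $h$ earns $\frac12+s_if_h(Z_i)$.

Under a decentralized policy, $Z_i$ is independent of $s_i$, so the value is $\frac12$. A central controller lets every agent play the same $u$, where $u_h$ is the sign of the sum of the states in group $h$. By Fact A.3, its value is at least

$$\frac12+\frac14\sqrt{\frac d{2n}}\ \ge\ \frac12+\frac16\sqrt{\frac dn}.\qquad∎$$
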